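\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tow}{\operatorname{Tow}}
\newcommand{\minsp}{\operatorname{minsp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}

\title[The running time of New Q-Newton's method Backtracking]{The running time of New Q-Newton's method Backtracking on Morse functions: a tower of exponentials, from above and from below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, Iteration complexity, Newton's method, Random initial point, Saddle points}

\begin{document}

\begin{abstract}
New Q-Newton's method Backtracking, introduced by Truong, shifts the Hessian by a random multiple of a power of the gradient norm, reflects the negative eigenvalues, and performs Armijo's line search. Its guarantee for Morse functions is asymptotic: it does not say how long one must wait for the fast local phase. We determine this waiting time in the worst case.

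{\bf Theorem.} Consider Morse functions with fixed bounds on the derivatives (in $C^{3,\beta}$, for a small $\beta>0$) and on the non-degeneracy, and let $K$ bound $f(x_0)-\inf f$. Choose the initial point and the hyperparameters at random.

i) With high probability, the method with unnormalised steps gets close to a local minimum within a number of iterations which is a {\bf tower of exponentials} of height $O(K)$.

ii) Already in $\R^3$, there are functions on which, with high probability, a tower of height $\Omega(K)$ is needed, with or without normalisation. On the same functions, Gradient Descent needs only $O(K)$ iterations.

The delay is caused by the fast contraction along the stable directions of saddle points. The random shift limits this contraction, but its value is recorded in the position of the iterates, and a cost function fixed in advance can cancel it. We also give a damped variant which needs $O(K)$ iterations and keeps the quadratic rate of convergence.
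\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^3$ function $f:\R^m\to\R$, and write $g=\nabla f$ and $H=\nabla^2f$. Every non-degenerate critical point attracts Newton's method. A well known remedy, advocated in \cite{dauphin} as a way to leave saddle points faster than Gradient Descent (GD) does, is to use $|H|$ in place of $H$. Here $|A|$ is obtained from a symmetric matrix $A$ by taking absolute values of its eigenvalues, and a {\bf saddle point} is a non-degenerate critical point which is not a local minimum.

New Q-Newton's method \cite{ttnnnh} and its Backtracking version \cite{truong21,truong22} give this idea a particularly simple form. No noise is added and no separate negative curvature step is taken. All randomness is drawn once, before the first iteration. The main theorem of \cite{truong21} states that, on a Morse function with compact sublevels, the iterates from a random initial point converge to a local minimum. This paper asks {\bf how many iterations} that takes.

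We recall the method. Fix $\alpha>0$ and $0<\sigma\le 1/2$, and put $\tau=1+\alpha$. Let $\minsp(A)$ be the smallest eigenvalue of $|A|$.

\medskip
\noindent{\bf Algorithm 1} (New Q-Newton's method Backtracking S, \cite{truong21}). Given are $x_0$ and $\delta=(\delta_0,\dots,\delta_m)$, with $\kappa=\frac12\min_{i\ne j}|\delta_i-\delta_j|>0$. At the current point $x$:
\begin{enumerate}
\item[1.] Put $A_j=H(x)+\delta_j\|g(x)\|^\tau\Id$. Let $j(x)$ be the first index with $\minsp(A_j)\ge\kappa\|g(x)\|^\tau$, which exists by the pigeonhole principle. Put $A=A_{j(x)}$.
\item[2.] Put $w=|A|^{-1}g(x)$.
\item[3.] Let $\gamma$ be the largest of $1,\frac12,\frac14,\dots$ with $f(x-\gamma w)-f(x)\le-\sigma\gamma\langle w,g(x)\rangle$.
\item[4.] Move to $T_\delta(x)=x-\gamma w$.
\end{enumerate}
\medskip

The {\bf normalised version} uses $w/\max\{1,\|w\|\}$ in steps 3 and 4. Both versions are studied in \cite{truong21}, where $\sigma=1/2$.

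To count iterations we need quantitative hypotheses. For $L\ge1$ and $0<\beta\le1$, let $\mathcal M(L,\beta)$ be the class of $C^3$ functions such that $\|g\|$, $\|H\|$, $\|\nabla^3f\|$ and the H\"older seminorm $[\nabla^3f]_\beta$ are at most $L$, and
\[
\max\{\|g(x)\|,\minsp(H(x))\}\ge 1/L\qquad\text{for all }x.
\]
For $D\ge1$, let $\mathcal D$ be the set of $\delta$ with $\max_j|\delta_j|\le D$ and $\kappa\ge1/D$. A probability law for $(x_0,\delta)$ is {\bf admissible} if $\|x_0\|\le D$, $\delta\in\mathcal D$, $x_0$ is independent of $\delta$, and each of $x_0,\delta_0,\dots,\delta_m$ has a density bounded by $D$. For example, $x_0$ may be uniform in $[-1,1]^m$ and $\delta_j$ uniform in $[2j,2j+1]$.

Let $N_\epsilon$ be the first $n$ for which $x_n$ is within distance $\epsilon$ of a local minimum. Put $\Tow(0)=1$, $\Tow(k+1)=2^{\Tow(k)}$ and $\Tow(s)=\Tow(\lfloor s\rfloor)$, and let $\log^*s$ be the least $k$ with $\Tow(k)\ge s$. Throughout, $K\ge1$ and $0<\epsilon,\eta<1/10$. The letters $c,C$ denote positive constants which depend only on $m,\alpha,\sigma,L,\beta,D$, and {\bf never on $K$}.

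\begin{theorem}\label{ThmUpper}
Let $f\in\mathcal M(L,\beta)$ satisfy $f(x)-\inf f\le K$ for $\|x\|\le D$. For an admissible law, with probability at least $1-\eta$, Algorithm 1 converges to a local minimum and
\[
N_\epsilon\le\Tow\big(CK+\log^*(1/\eta)\big)+C\log(1/\epsilon).
\]
If $\sigma<1/2$, the last term can be replaced by $C\log\log(1/\epsilon)$.
\end{theorem}

The condition $\sigma<1/2$ is needed for the quadratic rate. For $\sigma=1/2$ and $f(x)=x^2/2+x^3$, the step $\gamma=1$ is rejected at every small $x<0$.

Our main result is that the tower in Theorem \ref{ThmUpper} really occurs.

\begin{theorem}\label{ThmLower}
Let $m=3$ and $\beta=\min\{\alpha,1\}/(280+40\alpha)$. For every $D$ there is $L$ with the following property. For every large $K$ and every admissible law, there is a $C^\infty$ function $f\in\mathcal M(L,\beta)$, with compact sublevels, only one local minimum, and $f(x)-\min f\le K$ for $\|x\|\le D$, such that:

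1) With probability at least $1-e^{-cK}$, both Algorithm 1 and its normalised version have
\[
N_1\ge\Tow(cK).
\]

2) GD from the same $x_0$, with a constant learning rate independent of $K$, has $N_\epsilon\le C(K+\log(1/\eta)+\log(1/\epsilon))$ with probability at least $1-\eta$.
\end{theorem}

The function depends on the law of $(x_0,\delta)$, but it is chosen {\bf before} $x_0$ and $\delta$ are drawn. Thus the worst-case complexity of Algorithm 1 on this class is $\Tow(\Theta(K))$. A weaker lower bound holds for an explicit function which does not depend on the law at all.

\begin{theorem}\label{ThmDouble}
Let $m=3$. For every $D$ there is $L$ such that, for every large $K$, there is $f\in\mathcal M(L,1)$ with the following properties. It has compact sublevels, $f(x)-\min f\le K$ for $\|x\|\le D$, and its derivatives of each order $\ge1$ are bounded independently of $K$. For {\bf every} $\|x_0\|\le D$ and {\bf every} $\delta\in\mathcal D$, both versions of the method have $N_1\ge2^{2^{cK}}$. This remains true if a new $\delta\in\mathcal D$ is used at each iteration.
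\end{theorem}

The delay disappears if the stable directions are damped. Let $pr_{A,\pm}$ be the orthogonal projections onto the positive and negative spectral subspaces of $A$.

\medskip
\noindent{\bf Algorithm 2} (Damped variant). Given also $h>0$, compute $A$ and $w$ as in Algorithm 1. If $A$ is positive definite and $\|g(x)\|\le h$, move to $x-w$. Otherwise move to
\[
x-h\Big(pr_{A,-}w+\frac1m\,pr_{A,+}w\Big).
\]

\begin{theorem}\label{ThmVariant}
There is $h>0$, depending only on $m,\alpha,L,\beta,D$, such that under the hypotheses of Theorem \ref{ThmUpper}, with probability at least $1-\eta$, Algorithm 2 converges to a local minimum and
\[
N_\epsilon\le C\big(K+\log(1/\eta)+\log\log(1/\epsilon)\big).
\]
\end{theorem}

There are related results for other methods. GD with a small learning rate avoids saddle points almost surely \cite{lee}, but Du, Jin, Lee, Jordan, P\'oczos and Singh \cite{du} showed that it can need exponential time to do so; see also \cite{zuo}. That is the closest earlier work. We take from it the idea of a chain of saddle points, in which a stable coordinate of each is the unstable coordinate of the next.

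Paternain, Mokhtari and Ribeiro \cite{pmr} proved that, near a saddle point, a step with $|H|^{-1}$ roughly doubles the unstable part of the gradient and makes the stable part quadratically small. They obtain a good global bound by adding Gaussian noise. Simpson and Becker \cite{sb} obtain one by adding negative curvature steps, and they point out that the non-injectivity of Newton-type maps obstructs the standard argument based on a random initial point. Cubic regularisation \cite{np} also has polynomial bounds. The lower bounds for Newton's method in \cite{cgt} are polynomial in $1/\epsilon$, and concern finding a point with small gradient.

We know of no earlier upper or lower bound on the time which New Q-Newton's method Backtracking needs to approach a local minimum. Theorem \ref{ThmLower} shows that its initial randomness is no substitute for the extra steps of \cite{pmr,sb}.

Here is the mechanism. An orbit which arrives at distance $e^{-P}$ from the stable manifold of a saddle point stays nearby for about $P$ steps. For GD, it then arrives at distance $e^{-CP}$ from the next stable manifold of the chain. For Algorithm 1, the stable multipliers vanish at the saddle point, and $P$ becomes $cP^2$. If they vanished all along the unstable curve, the contraction would be superlinear and $P$ would become $e^{cP}$. The random shift seems to forbid this, since at a given point the Jacobian determinant vanishes for only finitely many $\delta_0$. However, different values of $\delta_0$ can have {\bf different unstable curves}. We adjust the third derivatives of $f$ along each curve to cancel the value of $\delta_0$ belonging to that curve. The adjustment is made outside a set of small measure, by an iteration in the spirit of Alberti's Lusin type theorem \cite{alberti}.

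Section 2 proves Theorems \ref{ThmUpper} and \ref{ThmVariant}. Section 3 constructs the examples for Theorems \ref{ThmLower} and \ref{ThmDouble}. The last section discusses the scope of the results.

\section{Theoretical guarantees and a variant}

\subsection{Theoretical guarantees}
In this section $f\in\mathcal M(L,\beta)$ and $\delta\in\mathcal D$. The map $\vartheta(A)=|A|^{-1}$ is smooth on invertible symmetric matrices. We use the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia}. In an orthonormal eigenbasis of $A$, with eigenvalues $a_i$, the derivative $d\vartheta(A)$ multiplies the $(i,l)$ entry of a symmetric matrix by
\begin{equation}\label{DK}
\frac{|a_i|^{-1}-|a_l|^{-1}}{a_i-a_l},
\end{equation}
which is read as a derivative when $a_i=a_l$.

The first lemma is a uniform version of estimates from \cite{truong21}.

\begin{lemma}\label{Basic}
1) Everywhere, $\minsp(A)\ge c$, $\|A\|\le C$, $\gamma\ge c$, and $f(T_\delta x)\le f(x)-c\|g(x)\|^2$.

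2) Distinct critical points are at distance at least $c$. If $d(x)$ is the distance to the critical set, then $\|g(x)\|\ge c\min\{1,d(x)\}$.

3) For $j=j(x)$, the vector fields $w_j=\vartheta(A_j)g$ and $pr_{A_j,\pm}w_j$ have $C^{1,\beta}$ norm at most $C$ on the ball $B(x,c)$.

4) If $p$ is critical and $\|x-p\|\le c$, then $j(x)=0$, $\gamma\in\{1,\frac12\}$, and
\[
dw(x)=|H(p)|^{-1}H(p)+O(\|x-p\|).
\]
Moreover, $\gamma=1$ if $\sigma<1/2$ or if $\langle H(x)w,w\rangle\le0$.
\end{lemma}

\begin{proof}
1) If $\|g\|$ is below a small constant, then $\minsp(A_0)\ge1/(2L)\ge\kappa\|g\|^\tau$, so $j(x)=0$. Otherwise $\minsp(A)\ge\kappa\|g\|^\tau\ge c$. Hence $\langle w,g\rangle$, $\|w\|^2$ and $\|g\|^2$ are comparable. The rest follows from $f(x-\gamma w)-f(x)\le-\gamma\langle w,g\rangle+L\gamma^2\|w\|^2/2$.

2) If $\|g(x)\|<1/L$, the map $x'\mapsto x'-H(x)^{-1}g(x')$ is $\frac12$-Lipschitz on $B(x,1/(2L^2))$. So $g$ has at most one zero there. If also $\|g(x)\|<1/(4L^3)$, it has a zero within distance $2L\|g(x)\|$ of $x$.

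3) The matrix $A_j$ is a Lipschitz function of the point, so it is uniformly invertible on $B(x,c)$. We have
\begin{equation}\label{Dw}
dw_j[v]=\vartheta(A_j)Hv+d\vartheta(A_j)\Big[\nabla^3f(v)+\tau\delta_j\|g\|^{\tau-2}\langle Hg,v\rangle\Id\Big]g.
\end{equation}
This is $\beta$-H\"older, because $g\mapsto\|g\|^{\tau-2}g\otimes g$ is locally Lipschitz. The projected fields are treated in the same way.

4) The formula for $dw$ follows from \eqref{Dw}. Taylor's formula gives
\[
f(x-\gamma w)-f(x)\le-\gamma\langle w,g\rangle+\tfrac{\gamma^2}{2}\langle Hw,w\rangle+C\|w\|^3.
\]
Also $\langle Hw,w\rangle\le\langle|A|w,w\rangle+C\|g\|^\tau\|w\|^2$ and $\langle|A|w,w\rangle=\langle w,g\rangle$. These imply the claims about $\gamma$.
\end{proof}

Fix a small constant $\rho>0$. A point is {\bf far} if it lies outside all the balls $B(p,\rho)$ centred at critical points. The next lemma shows that few points stay long near a saddle point, however the line search behaves.

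\begin{lemma}\label{Stay}
Let $p$ be a saddle point. The set of $x$ with $T_\delta^i(x)\in B(p,\rho)$ for $0\le i\le3k$ has volume at most $C(6/7)^k$.
\end{lemma}

\begin{proof}
Split vectors as $v=v^u+v^s$, along the negative and positive spectral subspaces of $H(p)$. Let $v$ be the difference of two points of the ball, and let $\tilde v$ be the difference of their images under $\Id-\gamma w$, with the same $\gamma\in\{1,\frac12\}$. By Lemma \ref{Basic}, for small $\rho$:

i) if $\|v^u\|\ge\|v^s\|$, then $\|\tilde v^u\|\ge\|\tilde v^s\|$ and $\|\tilde v^u\|\ge1.4\|v^u\|$;

ii) if $\|v^u\|\le\|v^s\|$, then $\|\tilde v^s\|\le0.6\|v^s\|$.

Apply this to $v_i=T_\delta^i(x)-p$. If $\|v_k^u\|\ge\|v_k^s\|$, then $\|v_k^u\|\le1.4^{-2k}\rho\le0.6^k\rho$. Otherwise ii) applied at all earlier steps, and again $\|v_k^u\|\le0.6^k\rho$.

Now take two such points $x$ with the same stable component and the same first $k$ step sizes. By i), their distance is at most $2\rho(0.6/1.4)^k$. There are $2^k$ sequences of step sizes, so Fubini's theorem gives the bound $C2^k(3/7)^k$.
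\end{proof}

Let $\nu$ be the law of $\delta$, let $\Lambda=\vol\otimes\nu$, and put $\mathbf T(x,\delta)=(T_\delta x,\delta)$. The following lemma is where the randomness of $\delta$ is used.

\begin{lemma}\label{Pull}
There is a constant $0<\theta\le1/2$ such that, for every unit cube $Q$ and every Borel set $E\subset\R^m\times\mathcal D$,
\[
\Lambda\big(\mathbf T^{-1}(E)\cap(Q\times\mathcal D)\big)\le C\Lambda(E)^\theta .
\]
\end{lemma}

\begin{proof}
The map $T_\delta$ uses at most $C$ branches $\Id-\gamma w_j$. Fix a branch and a point $x$ with $g(x)\neq0$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $H(x)$, and regard $\zeta=\delta_j\|g(x)\|^\tau$ as a variable.

By \eqref{DK} and \eqref{Dw}, on each component of $\R\setminus\{-\mu_1,\dots,-\mu_m\}$ the entries of $dw_j(x)$ are rational functions of $\zeta$. These rational functions vanish at infinity, and their denominators divide $q(\zeta)=\prod_i(\mu_i+\zeta)^2$. Hence on each component
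\[
q(\zeta)^m\det(\Id-\gamma\,dw_j(x))
\]
is a {\bf monic} polynomial of degree $2m^2$. Let $0<s<1$. In the relevant range $|q|\le C$. So if $|\det|<s$, then $\zeta$ is within $Cs^{1/(2m^2)}$ of a root of this polynomial. This has $\nu$-probability at most $Cs^{1/(2m^2)}\|g(x)\|^{-\tau}$.

By part 2) of Lemma \ref{Basic}, the points of $Q$ with $\|g\|^\tau<s^{1/(4m^2)}$ have volume at most $Cs^c$. Therefore, outside a subset of $Q\times\mathcal D$ of measure $Cs^c$, the branch in use has $|\det|\ge s$.

Divide $Q$ into at most $Cs^{-m/\beta}$ cubes of side at most $cs^{1/\beta}$, and fix $\delta$. Suppose that a branch is in use, with $|\det|\ge s$, at some point of a small cube. Its least singular value there is at least $s/C$. By part 3) of Lemma \ref{Basic}, the branch is then injective on that cube, with $|\det|\ge s/2$. Changing variables, summing, and integrating in $\delta$, we bound the measure in question by $Cs^c+Cs^{-1-m/\beta}\Lambda(E)$. Optimising in $s$ finishes the proof.
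\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
Let $S_k$ be the set of $(x,\delta)$ whose iterates number $0,\dots,3k$ lie in the ball of one saddle point. Steps are bounded, so $x_0,\dots,x_n$ lie in a fixed cube $Q_n$ of side $C(n+1)$. Put
\[
E_0=S_k\cap(Q_n\times\mathcal D),\qquad E_{i+1}=\mathbf T^{-1}(E_i)\cap(Q_n\times\mathcal D).
\]
With $V=C(n+1)^m$, Lemmas \ref{Stay} and \ref{Pull} give $\Lambda(E_0)\le V(6/7)^k$ and $\Lambda(E_{i+1})\le V\Lambda(E_i)^\theta$. Hence
\[
\mathbb P\big((x_n,\delta)\in S_k\big)\le D\Lambda(E_n)\le DV^2(6/7)^{k\theta^n}.
\]
For $k=k_n:=\lceil C^{n+1}\log(1/\eta)\rceil$ this is at most $2^{-n-1}\eta$. So with probability at least $1-\eta$ we have $(x_n,\delta)\notin S_{k_n}$ for all $n$. Assume this.

The first iterate after a stay in the ball of a saddle point $p$ is within $3\rho$ of $p$, and so it is far. Therefore, unless $x_n$ is in the ball of a local minimum, one of $x_n,\dots,x_{n+3k_n}$ is far. Each far iterate lowers $f$ by at least $c$, so there are at most $CK$ of them. Put $n_0=0$ and $n_{i+1}=n_i+3k_{n_i}+1$. Then $x_{n_i}$ is in the ball of a local minimum $p$ for some $i\le CK$. Since $n+3k_n+1\le2^{2^n}$ for $n\ge\max\{C,1/\eta\}$, we get $n_i\le\Tow(CK+\log^*(1/\eta))$.

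From then on, part 4) of Lemma \ref{Basic} gives $\|x_{n+1}-p\|\le0.6\|x_n-p\|$. If $\sigma<1/2$, it also gives $\|x_{n+1}-p\|\le C\|x_n-p\|^2$.
\end{proof}

\subsection{The damped variant}
An orbit is unlikely to spend long in a region where volume expands. This principle underlies Rantzer's criterion for convergence of almost all orbits \cite{rantzer}. We need a quantitative form.

\begin{lemma}\label{Volume}
Let $f$ and $x_0$ be as in Theorem \ref{ThmUpper}, and let $\rho$ be small. Let $\Phi$ be a Borel map with $\|\Phi(x)-x\|\le\rho$ and $f\circ\Phi\le f$. Assume:

i) On the set $\mathcal F$ of far points $f\circ\Phi\le f-c_1$, and $\vol(\Phi^{-1}E\cap\mathcal F)\le C_1\vol(E)$ for all Borel sets $E$.

ii) On the ball of each saddle point, $\Phi$ is $C^1$ and injective, with $\det d\Phi\ge e^{c_1}$.

Then, with probability at least $1-\eta$, the $\Phi$-orbit of $x_0$ enters the ball of a local minimum within $C(K+\log(1/\eta))$ steps. Here $C$ also depends on $c_1$ and $C_1$.
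\end{lemma}

\begin{proof}
Let $\mathcal S$ be the union of the balls of the saddle points. Their images are disjoint, so $\vol(\Phi^{-1}E\cap\mathcal S)\le e^{-c_1}\vol(E)$. Choose $0<s<1$ with $e^{-c_1}+sC_1\le e^{-c_1/2}$.

Let $\mathcal E_n$ be the event that $x_0,\dots,x_{n-1}\in\mathcal S\cup\mathcal F$, and let $l_n\le K/c_1$ count the far points among them. Define $\mu_n(E)=\mathbb E[s^{l_n}1_{\mathcal E_n}1_{x_n\in E}]$. Then
\[
\mu_{n+1}(E)=\mu_n(\Phi^{-1}E\cap\mathcal S)+s\,\mu_n(\Phi^{-1}E\cap\mathcal F),
\]
so $\mu_n\le De^{-c_1n/2}\vol$ by induction. Since $\|x_n\|\le D+n$, we obtain $\mathbb P(\mathcal E_n)\le Cs^{-K/c_1}(n+1)^me^{-c_1n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmVariant}]
Put $V=pr_{A,-}w+\frac1mpr_{A,+}w$. Choose $\rho$ small, and then $h$ small. By Lemma \ref{Basic}, the full step $x-w$ is then used only in the balls of local minima, all steps have length at most $\rho$, and no step increases $f$.

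At far points $\langle V,g\rangle\ge c\rho^2$, so $f$ drops by at least $ch\rho^2$. On each of the $m+1$ sets $\{j(x)=j\}$, the map $\Id-hV$ shrinks distances by a factor of at most $2$. For close pairs this follows from part 3) of Lemma \ref{Basic}, and for the other pairs from $\|hV\|\le Ch$. This proves i).

In the ball of a critical point $p$, the computation in \eqref{Dw} gives
\[
dV=-pr_{H(p),-}+\tfrac1m\,pr_{H(p),+}+O(\rho).
\]
If $p$ is a saddle point, the trace is at most $-1/m+C\rho$. So $\det(\Id-h\,dV)\ge e^{h/(2m)}$, which proves ii). Thus Lemma \ref{Volume} applies.

If $p$ is a local minimum, each step in its ball multiplies $\|x-p\|$ by at most $1-h/(2m)$. After $C$ steps only full steps are used, and these satisfy $\|x_{n+1}-p\|\le C\|x_n-p\|^2$.
\end{proof}

\section{Worst-case examples}

In this section $m=3$, and
\[
a=\min\{\alpha,1\},\qquad B=12+2\tau,\qquad\beta=\frac a{20B}.
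\]

\subsection{A chain of saddle points}
Fix an even smooth function $v$, supported in $(-\frac12,\frac12)$, equal to $10$ on $[-\frac18,\frac18]$, and nondecreasing on $(-\infty,0]$. We require that $v'=1$ at exactly two points, $-\frac14$ and $t_*\in(-\frac14,-\frac18)$, with $v''(-\frac14)=1$ and $v''(t_*)<0$. Then $0\le v(-\frac14)\le\frac14$.

Fix an even smooth convex function $\psi$, with $\psi(s)=s^2/2$ for $|s|\le D+1$ and $\psi''$ compactly supported. For a large integer $M$, let $b$ be smooth and convex, with $b(t)=-t$ for $t\le2M+1$, $b'(2M+2)=0<b''(2M+2)$, and $b'(t)=1$ for $t\ge2M+3$. We take $b'$ to be a translate of a function independent of $M$.

Write $x=(\xi^{(0)},\xi^{(1)},t)$, and read the upper index modulo $2$. Define
\begin{equation}\label{F}
F(x)=\psi(\xi^{(0)})+\psi(\xi^{(1)})+b(t)+\sum_{k=M}^{2M}v\Big(\sqrt{(\xi^{(k)})^2+(t-k)^2}\Big).
\end{equation}
One may picture a ball falling along the $t$-axis onto a sequence of rods, each perpendicular to the previous one.

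Suppose that $|t-k|<\frac12$, $\xi^{(k)}\ne0$ and $\partial F/\partial\xi^{(k)}=0$. Then $v'(r)/r=-1$, where $r$ is the square root in \eqref{F}, and so $\partial_tF=-1-(t-k)\neq0$. It follows that the critical points are the minimum $(0,0,2M+2)$ and
\[
p_k=(0,0,k-\tfrac14),\qquad p_k'=(0,0,k+t_*),\qquad M\le k\le2M.
\]
Near $p_k$ we use the {\bf local coordinates}
\[
(\xi,y,z)=(\xi^{(k)},\xi^{(k+1)},t-k+\tfrac14).
\]
On the axis, $F_{\xi\xi}=1+v'(t-k)/(t-k)$. Hence
\begin{equation}\label{Jet}
\nabla^2F(p_k)=\operatorname{diag}(-3,1,1),\qquad F_{\xi\xi z}(p_k)=-20,
\end{equation}
and $\nabla^2F(p_k')=\operatorname{diag}(1+1/t_*,1,v''(t_*))$. At every saddle point, the Hessian has trace at most $-1$. We also have
\begin{equation}\label{Values}
F(p_k)+k\in[\tfrac14,\tfrac12],\qquad F(p_{k+1})=F(p_k)-1,\qquad F(p'_k)\ge-k+10,
\end{equation}
\begin{equation}\label{Wall}
F\ge-k+9\quad\text{where }|t-k|\le\tfrac1{16}\text{ and }|\xi^{(k)}|\le\tfrac1{16}.
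\end{equation}

Let $\rho$ be a small constant. An {\bf allowed perturbation at $p_k$} is a $C^\infty$ function $u$, even in $\xi$ and in $y$, with compact support in $\{0<|\xi|<\rho,\ |y|\le|\xi|,\ |z|\le|\xi|\}$, such that
\begin{equation}\label{Allowed}
|u|+\|\nabla u\|+\|\nabla^2u\|\le\xi^4,\qquad\|\nabla^3u\|\le|\xi|^{a/2},\qquad[\nabla^3u]_\beta\le1.
\end{equation}
Let $\widetilde F$ be $F$ plus one allowed perturbation at each $p_k$. The function $F$ is built from translates of finitely many fixed pieces. So, by compactness, there is $L_1$ independent of $M$ such that $\widetilde F\in\mathcal M(L_1,\beta)$ for all small $\rho$. The functions $\widetilde F$ and $F$ have the same critical points, and they agree near each of them.

Our cost function will be $f=\lambda\widetilde F$, for a large constant $\lambda$. Running either version of the method on $f$ with $\delta$ is the same as running it on $\widetilde F$ with $\lambda^\alpha\delta$. We work with $\widetilde F$ and these rescaled parameters. Thus
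\[
\kappa\ge\lambda^\alpha/D\ge1,\qquad|\delta_j|\le D':=D\lambda^\alpha\le D^2\kappa.
\]
If $\lambda$ is large in terms of $L_1,D,\alpha$, then
\begin{equation}\label{Short}
\|w\|\le1/16\quad\text{everywhere}.
\end{equation}
Indeed, if $\kappa\|g\|^\alpha\ge16$, this follows from step 1 of Algorithm 1. Otherwise $\|g\|\le(16D)^{1/\alpha}/\lambda$ and $|\delta_j|\|g\|^\tau\le16D^2\|g\|$. Then $\minsp(A)\ge1/(2L_1)$ and $\|w\|\le2L_1\|g\|\le1/16$.

By \eqref{Short}, {\bf the two versions of the method coincide}. We fix $\lambda$ first and $\rho$ afterwards. All constants below are independent of $M$, of $k$, and of the allowed perturbations.

Let $U_k=\{|\xi|\le\rho,\ \|(y,z)\|\le\rho\}$, in the local coordinates at $p_k$. The points $x-\gamma w$ tested by the line search are called {\bf trial points}.

\begin{lemma}\label{Transit}
Suppose that an iterate has $t\le k-\frac12$, $\widetilde F\le F(p_k)+1-\rho^2$ and $|\xi^{(k)}|\le e^{-P}$, where $P$ exceeds a large constant. Then the orbit enters $U_k$ within $C$ steps. Up to and including the entry, all iterates and trial points have $t<k$ and $|\xi^{(k)}|\le Ce^{-P}$.
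\end{lemma}

\begin{proof}
By symmetry, the $\xi^{(k)}$-component of each $w_j$ vanishes on $\{\xi^{(k)}=0\}$. By part 3) of Lemma \ref{Basic} and \eqref{Short}, a step or trial step therefore multiplies $|\xi^{(k)}|$ by at most $C$.

As long as $|\xi^{(k)}|\le1/16$, the iterates have $t<k-1/16$. This follows from descent, \eqref{Wall} and \eqref{Short}. By \eqref{Values}, every critical point other than $p_k$ has either $t\ge k+\frac12$ or value at least $F(p_k)+1$. So outside $U_k$ these iterates are at distance at least $c$ from the critical set, and each step lowers $\widetilde F$ by at least $c$. Since $\widetilde F\ge-k-1$ on $\{t<k\}$, there are at most $C$ such steps. For large $P$, the bound $|\xi^{(k)}|\le1/16$ persists throughout.
\end{proof}

\subsection{The unstable curves record the random parameter}
In this subsection and the next, we work near one $p_k$, with an allowed perturbation $u$. Only $\delta_0$ is used there, and we write $\delta$ for $\delta_0\in[-D',D']$.

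Let $G_\delta=\Id-w$ be the map given by the full step. It commutes with the reflections in $\xi$ and in $y$. We identify $q=(\xi,z)$ with $(\xi,0,z)$, and write $G_\delta(q)=(X,0,Z)$. The derivative $dG_\delta(q)$ consists of a $2\times2$ block in $(\xi,z)$ and a multiplier $Y$ in the $y$-direction. The quantity which we want to cancel is
\[
R(q,\delta)=(X_\xi Z_z-X_zZ_\xi,\ Y)\in\R^2.
\]
By \eqref{Dw}, $R$ is $C$-Lipschitz in $\delta$.

\begin{lemma}\label{Expand}
For $0<\xi\le\rho$ and $|z|\le2\xi^2$:

1) $X=2\xi+O(\xi^2)$, $X_\xi=2+O(\xi)$, $X_z=O(\xi)$, and $X_\delta=O(\xi^{1+\tau})$.

2) $Z=O(\xi^3)$, and $Z_\xi,Z_z,Y=O(\xi^{1+a/2})$.

3) $c\,\xi^{2+\tau}\le Z_\delta\le C\xi^{2+\tau}$.

4) If $u=0$, then $R=O(\xi^{1+a})$.

The constants do not depend on the small number $\rho$.
\end{lemma}

\begin{proof}
Part 1) follows from Lemma \ref{Basic} and $\partial_\delta G_\delta=-\|g\|^\tau d\vartheta(A)[\Id]g$.

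Let $u=0$, and first treat the shift $\zeta=\delta\|g\|^\tau$ as an independent variable. Then $Z$ is smooth in $(\xi,z,\zeta)$ and even in $\xi$. At $z=0$, \eqref{Jet} gives
\[
g=(-3\xi+O(\xi^3),\,0,\,-10\xi^2+O(\xi^4)),\qquad H_{\xi z}=-20\xi+O(\xi^3).
\]
By \eqref{DK}, the $z$-component of $w$ is then
\[
-\frac{10\xi^2}{1+\zeta}+15\xi^2\Big(\frac1{1+\zeta}-\frac1{3-\zeta}\Big)+O(\xi^4).
\]
Hence, with smooth functions $E_i$,
\[
Z=\frac{\zeta z}{1+\zeta}+\frac{20\,\zeta\,\xi^2}{(1+\zeta)(3-\zeta)}+z^2E_1+\xi^2zE_2+\xi^4E_3,\qquad Y=\frac\zeta{1+\zeta}.
\]
Now substitute $\zeta=\delta\|g\|^\tau$. Here $\|g\|=3\xi+O(\xi^2)$, so $\zeta=O(\xi^\tau)$ and $\nabla\zeta=O(\xi^{\tau-1})$. We obtain $Z=O(\xi^3)$ and $Z_\xi,Z_z,Y=O(\xi^{1+a})$. Also $\partial Z/\partial\zeta=z+\frac{20}3\xi^2+O(\xi^3)$ lies between $4\xi^2$ and $9\xi^2$. This proves 2), 3) and 4) for $u=0$.

By \eqref{Allowed} and \eqref{Dw}, adding $u$ changes $G_\delta$ by $O(\xi^4)$, $\partial_\delta G_\delta$ by $O(\xi^{4+\tau})$, and $dG_\delta$ by $O(\xi^{1+a/2})$. So 2) and 3) persist.
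\end{proof}

\begin{lemma}\label{Curves}
There is a function $\varphi:(0,\rho]\times[-D',D']\to\R$ such that:

1) $|\varphi|\le\xi^2$, $\varphi$ is $1$-Lipschitz in $\xi$, and $G_\delta$ maps the part $\xi\le\rho/3$ of the curve $z=\varphi(\xi,\delta)$ into this curve.

2) $|\varphi(\xi,\delta)-\varphi(\xi,\delta')|\ge c\,\xi^{2+\tau}|\delta-\delta'|$.

3) The restriction of $\varphi$ to $\xi\le1.5r$ depends only on the restriction of $u$ to $|\xi|<r$.
\end{lemma}

\begin{proof}
We use Hadamard's graph transform. Consider $C^1$ functions with $|\varphi|\le\xi^2$, $|\varphi_\xi|\le1$ and $|\varphi_\delta|\le\xi^{1+\tau}$. Along such a graph, $dX/d\xi=2+O(\xi)$. So its image contains the graph of a function $\tilde\varphi$ on $(0,\rho]$, defined by $\tilde\varphi(X,\delta)=Z$. By Lemma \ref{Expand}, at the point $(X,\delta)$ we have $\tilde\varphi=O(\xi^3)$ and
\begin{align*}
\tilde\varphi_\xi&=\frac{Z_\xi+Z_z\varphi_\xi}{X_\xi+X_z\varphi_\xi}=O(\xi^{1+a/2}),\\
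\tilde\varphi_\delta&=Z_\delta+Z_z\varphi_\delta-\tilde\varphi_\xi(X_\delta+X_z\varphi_\delta)=Z_\delta+O(\xi^{2+\tau+a/2}).
\end{align*}
For small $\rho$, the function $\tilde\varphi$ is therefore in the same class, and it satisfies 2).

Since $X_z,Z_z=O(\rho)$, the transform contracts the supremum distance by a factor $C\rho<1$. Its iterates, starting from $0$, converge uniformly to a function with properties 1) and 2). Every iterate has property 3), because $X>1.9\,\xi$, and hence so does the limit.
\end{proof}

\subsection{Cancelling the random parameter}
Put
\[
W_r=\{(\xi,z):1.01r\le\xi\le1.49r,\ |z|\le\xi^2\}.
\]
In the next lemma, $\Delta(q)$ will be the value of $\delta$ read off from the position $q$.

\begin{lemma}\label{Lusin}
Let $r$ be small, let $\mu$ be a Borel measure on $W_r$ of mass at most $1$, and let $\Delta:\R^2\to[-D',D']$ be $r^{-3-\tau}$-Lipschitz. There is an allowed perturbation $u$, supported in $\{r<|\xi|<1.5r\}$ and with $[\nabla^3u]_\beta\le r^{a/2}$, for which
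\[
\mu\big\{q:\ \|R(q,\Delta(q))\|>e^{-1/r}\big\}\le r^{a/20}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1: correction at one point.} Suppose that some allowed perturbation is already present. Let $q_c=(\xi_c,z_c)$, with $r<\xi_c<1.5r$ and $|z_c|\le2\xi_c^2$. Add the cubic polynomial
\begin{equation}\label{Cubic}
\Pi=\tfrac12(\xi-\xi_c)\big(s(z-z_c)^2+s'y^2\big),\qquad|s|,|s'|\le1.
\end{equation}
This does not change $g$ or $H$ at $q_c$. By \eqref{Dw}, it changes $dG_\delta(q_c)[e]$ by $-d\vartheta(A)[\nabla^3\Pi(e)]g$.

Here $A=\operatorname{diag}(-3,1,1)+O(r)$ and $g=(-3\xi_c,0,0)+O(r^2)$. The factor \eqref{DK} for the eigenvalues $-3$ and $1$ is $1/6$. So $Z_z$ changes by $s(\xi_c/2+O(r^2))$, and $Y$ changes by $s'(\xi_c/2+O(r^2))$. The other entries of the $2\times2$ block change by $O(r|s|)$. By the symmetry in $y$, this block does not depend on $s'$, and $Y$ does not depend on $s$. By Lemma \ref{Expand}, $R(q_c,\delta)$ thus changes by
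\[
\big(s\xi_c(1+O(r)),\ \tfrac12s'\xi_c(1+O(r))\big).
\]
If $\|R(q_c,\delta)\|\le cr$, the intermediate value theorem gives $s,s'$ for which the new value is $0$, and $|s|+|s'|\le C\|R(q_c,\delta)\|/r$.

{\bf Step 2: grids.} Put
\[
\omega=r^{a/10},\qquad\ell_1=r^B,\qquad\ell_{i+1}=\ell_i^2,\qquad J=\lceil\log_2(1/r)\rceil.
\]
For each $i\le J$, choose a square grid of mesh $\ell_i$ in the $(\xi,z)$-plane such that the $2\omega\ell_i$-neighbourhood of its lines has $\mu$-measure at most $8\omega$. Such a grid exists, by averaging over translations.

The {\bf core} of a square of grid $i$ is the set of its points at distance more than $\omega\ell_i$ from its boundary. Select the squares of grid $1$ which meet $W_r$. They lie in $\{r<\xi<1.5r,\ |z|\le2\xi^2\}$. Then select the squares of grid $i+1$ which lie in the core of a selected square of grid $i$. Since $2\ell_{i+1}\le\omega\ell_i$, a point of $W_r$ outside the $J$ neighbourhoods lies in the core of a selected square of every grid. The other points of $W_r$ have measure at most $8\omega J\le r^{a/20}$.

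{\bf Step 3: iteration.} For each selected square $S$ of grid $i$, take a smooth cut-off function $\chi_S$ which is even in $y$, is supported in the interior of $S\times\{|y|\le\ell_i\}$, and equals $1$ on $\mathrm{core}(S)\times\{|y|<\ell_i/2\}$. We can arrange that $\|\nabla^l\chi_S\|\le C(\omega\ell_i)^{-l}$ for $l\le4$.

Given $u_1,\dots,u_{i-1}$, put $u_i=\sum_S\chi_S\Pi_S$, extended evenly in $\xi$. Here $\Pi_S$ is the polynomial \eqref{Cubic} at the centre $q_c$ of $S$, chosen by Step 1 so that $R(q_c,\Delta(q_c))=0$ for $F+u_1+\dots+u_i$. Let $s_i$ be the largest value of $|s|+|s'|$ used in $u_i$. We show by induction that Step 1 applies, that
\begin{equation}\label{Coef}
s_1\le Cr^a,\qquad s_{i+1}\le\ell_i^{1/2},
\end{equation}
and that all partial sums are allowed. The bound on $s_1$ comes from part 4) of Lemma \ref{Expand}.

We have $\|\nabla^lu_i\|\le Cs_i\omega^{-l}\ell_i^{3-l}$ for $l\le4$. By interpolation,
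\[
\|\nabla^3u_i\|+[\nabla^3u_i]_\beta\le Cs_i\omega^{-4}\ell_i^{-\beta}.
\]
Under \eqref{Coef}, the right side is at most $Cr^{0.55a}$ for $i=1$, and at most $\ell_{i-1}^{1/4}$ for $i>1$. These bounds sum to less than $r^{a/2}$. The $C^2$ norms sum to at most $C\omega^{-2}\ell_1\le r^4$. So the partial sums are allowed, and they have the required H\"older bound.

Near the core of a selected square of grid $i$, the function $F+u_1+\dots+u_i$ is $F$ plus a cubic polynomial with bounded coefficients. Also $\|g\|\ge r$ there. So $R$ is $C/r$-Lipschitz in $q$ on the core, and $q\mapsto R(q,\Delta(q))$ is $r^{-4-\tau}$-Lipschitz. This function vanishes at the centre. Hence
\begin{equation}\label{Residual}
\|R(q,\Delta(q))\|\le r^{-4-\tau}\ell_i\quad\text{on the core}.
\end{equation}
Step 1 therefore applies at the centres of the selected squares of grid $i+1$. It gives $s_{i+1}\le Cr^{-5-\tau}\ell_i\le\ell_i^{1/2}$, since $\ell_i\le r^{12+2\tau}$. This closes the induction.

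Take $u=u_1+\dots+u_J$. For $i=J$, the bound in \eqref{Residual} is at most $\ell_J^{1/2}=r^{B2^{J-2}}\le e^{-2^J}\le e^{-1/r}$.
\end{proof}

We can now describe a whole passage near one saddle point.

\begin{lemma}\label{Passage}
Let $P$ exceed a large constant. Consider orbits starting in $U_k$ with $|\xi|\le e^{-P}$, and allowed perturbations supported in $\{|\xi|>e^{-P/20}\}$. An orbit starting with $\xi=0$ never leaves $U_k$. For the other orbits:

1) The orbit stays in $U_k$ for at least $P$ steps and then leaves. Its first point outside $U_k$ has $\widetilde F\le F(p_k)-\rho^2$ and $|y|\le e^{-cP^2}$. This holds even if $\delta$ changes from step to step.

2) Given any Borel measure of mass at most $1$ on the pairs (starting point, $\delta$), the perturbation can be chosen so that this first point has
\[
|y|\le\exp(-e^{cP}),
\]
except for a set of pairs of measure at most $e^{-cP}$.
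\end{lemma}

\begin{proof}
Write the iterates as $(\xi_n,y_n,z_n)$, and put $b_n=\|(y_n,z_n)\|$. By symmetry we may assume $\xi_0\ge0$.

1) By part 4) of Lemma \ref{Basic} and the two reflection symmetries, in $U_k$ we have
\[
1.4\,\xi_n\le\xi_{n+1}\le2.1\,\xi_n,\qquad|y_{n+1}|\le0.6|y_n|,\qquad b_{n+1}\le0.6\,b_n+C\xi_n^2.
\]
Hence $b_n\le0.6^n\rho+C\xi_n^2$, and the orbit leaves $U_k$ exactly when $\xi_n$ exceeds $\rho$. In particular it never leaves if $\xi_0=0$.

If $\xi_n\ge e^{-P/10}$, then $n\ge P$, and so $b_n\le C\xi_n^2$. Then $\langle Hw,w\rangle<0$, so $\gamma=1$, whatever the allowed perturbation is. Using $Z(\xi_n,0)=O(\xi_n^3)$, for these steps we get
\begin{equation}\label{Cone}
1.99\le\frac{\xi_{n+1}}{\xi_n}\le2.01,\qquad|y_{n+1}|\le C\xi_n|y_n|,\qquad b_{n+1}\le C\xi_n^3\le\xi_{n+1}^2.
\end{equation}
At least $cP$ iterates have $e^{-P/10}\le\xi_n\le e^{-P/20}$, and each multiplies $|y|$ by at most $Ce^{-P/20}$. This gives the bound on $|y|$. At the exit point, $\widetilde F=F(p_k)-\frac32\xi^2+O(\xi^4)$ with $\rho<\xi\le2.1\rho$. This gives the bound on the value.

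2) {\bf Choice of the perturbation.} Put $r_i=1.5^ie^{-P/20}$, and consider the indices $i\ge0$ with $r_i\le e^{-P/40}$. We construct $u^{(0)},u^{(1)},\dots$ in turn, with $u^{(i)}$ supported in $\{r_i<|\xi|<r_{i+1}\}$.

By \eqref{Cone}, each orbit has at most one iterate with $r_i\le\xi<r_{i+1}$. This iterate depends only on $u^{(0)},\dots,u^{(i-1)}$. Indeed, all earlier iterates have $\xi<r_i$. Those with $\xi\ge e^{-P/10}$ use $\gamma=1$, and the trial points of the others have $\xi<r_0$. Let $\mu_i$ be the distribution of the $(\xi,z)$-coordinates of this iterate, restricted to $W_{r_i}$.

By Lemma \ref{Curves}, $\varphi$ is also already determined for $\xi\le r_{i+1}$. Define
\[
\Delta_i(\xi,\varphi(\xi,\delta))=\delta\qquad(r_i\le\xi\le r_{i+1},\ |\delta|\le D').
\]
By parts 1) and 2) of that lemma, $\Delta_i$ is well defined, with Lipschitz constant at most $Cr_i^{-2-\tau}\le r_i^{-3-\tau}$. By McShane's extension theorem and truncation, it extends to a map $\R^2\to[-D',D']$ with the same constant. Let $u^{(i)}$ be given by Lemma \ref{Lusin} for $r_i,\mu_i,\Delta_i$.

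The sum $u=\sum_iu^{(i)}$ is allowed, because the supports are disjoint and $\sum r_i^{a/2}\le1$. Put $q_n=(\xi_n,z_n)$. Call an orbit {\bf good} if $\|R(q_n,\Delta_i(q_n))\|\le e^{-1/r_i}$ whenever $q_n\in W_{r_i}$. The other orbits have measure at most $\sum r_i^{a/20}\le e^{-cP}$.

{\bf Contraction towards the unstable curve.} Put
\[
d_n=|y_n|+|z_n-\varphi(\xi_n,\delta)|.
\]
Consider the iterates with $3e^{-P/10}\le\xi_n\le2e^{-P/40}$. For these, $d_n\le3\xi_n^2$ by \eqref{Cone}. We claim that
\begin{equation}\label{Contract}
d_{n+1}\le C\big(\|R(q_n,\delta)\|+d_n^\beta\big)d_n.
\end{equation}
Let $e=(-X_z/X_\xi,0,1)$, evaluated at $q_n$. Then
\[
dG_\delta(q_n)e=\Big(0,0,\frac{X_\xi Z_z-X_zZ_\xi}{X_\xi}\Big),\qquad dG_\delta(q_n)(0,1,0)=(0,Y,0).
\]
Since $|X_z/X_\xi|\le\frac12$ and $\varphi$ is $1$-Lipschitz, the line $q_n+\R e$ meets the curve at a point $q'$ within distance $Cd_n$ of $q_n$. The vector $x_n-q'$ is a combination of $e$ and $(0,1,0)$. Since $dG_\delta$ is $\beta$-H\"older, $\|G_\delta(x_n)-G_\delta(q')\|$ is at most the right side of \eqref{Contract}. The point $G_\delta(q')$ is on the curve, and the claim follows.

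We always have $R=O(\xi_n)$ here, so \eqref{Contract} gives $d_{n+1}\le\xi_n^\beta d_n$. Thus $d_n$ decreases, and $d_n\le e^{-cP^2}$ once $\xi_n\ge r_0$.

Now let the orbit be good and $q_n\in W_{r_i}$. By the definition of $\Delta_i$, we have $|\Delta_i(q_n)-\delta|\le r_i^{-3-\tau}d_n$. Therefore
\[
\|R(q_n,\delta)\|\le e^{-1/r_i}+Cr_i^{-3-\tau}d_n.
\]
Since $e^{-P/20}\le r_i\le e^{-P/40}$ and $d_n\le e^{-cP^2}$, \eqref{Contract} yields
\begin{equation}\label{Super}
d_{n+1}\le\max\big\{\exp(-e^{P/40}),\ d_n^{1+\beta/2}\big\}.
\end{equation}
If $\xi_n$ falls in the gap $(1.49r_{i-1},1.01r_i)$, then $1.3r_{i+1}<\xi_{n+1}<1.4r_{i+1}$. So, of two consecutive iterates in the perturbed range, at least one lies in some $W_{r_i}$. Hence \eqref{Super} applies at least $cP$ times, after which $|y_n|\le d_n\le\exp(-e^{cP})$. The later steps in $U_k$ do not increase $|y|$.
\end{proof}

\subsection{Proofs of the lower bounds}
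We first follow the orbit up to $p_M$. While $t\le M-1$ and $|\xi^{(0)}|,|\xi^{(1)}|\le D$, we have $g=(\xi^{(0)},\xi^{(1)},-1)$ and $A=\operatorname{diag}(1+\zeta,1+\zeta,\zeta)$, with $\minsp(A)\ge\kappa\ge1$. A step therefore multiplies $(\xi^{(0)},\xi^{(1)})$ by $1-\gamma/|1+\zeta|\in[0,1-c]$. It increases $t$ by an amount in $[c,1/16]$.

Hence, for large $M$ and any $\|x_0\|\le D$, the first iterate with $t>M-1$ has $|\xi^{(0)}|,|\xi^{(1)}|\le e^{-cM}$. By \eqref{Values}, Lemma \ref{Transit} applies to it with $k=M$. So {\bf every} orbit enters $U_M$ with $|\xi^{(M)}|\le e^{-P_M}$, where $P_M=cM$.

For $\|x\|\le D$ we have $f(x)-\min f\le\lambda(2M+C)$. We take $M=\lfloor cK\rfloor$, so that this is at most $K$. The function $f=\lambda\widetilde F$ lies in $\mathcal M(\lambda L_1,\beta)$, has compact sublevels, and has only one local minimum. This minimum is at distance more than $1$ from $\{t<2M\}$.

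\begin{proof}[Proof of Theorem \ref{ThmDouble}]
Take $f=\lambda F$, with no perturbation. Its derivatives of each order $\ge1$ are bounded independently of $M$. The coordinate $y$ at $p_k$ is the coordinate $\xi$ at $p_{k+1}$. By part 1) of Lemma \ref{Passage}, \eqref{Values} and Lemma \ref{Transit}, an orbit entering $U_k$ with $|\xi^{(k)}|\le e^{-P_k}$, where $k<2M$, either stays there forever or enters $U_{k+1}$ with
\[
|\xi^{(k+1)}|\le Ce^{-cP_k^2}\le e^{-P_{k+1}},\qquad P_{k+1}:=P_k^{3/2}.
\]
So every orbit remains in $\{t<2M\}$ for at least $P_{2M}\ge2^{2^{cK}}$ steps. None of these arguments needs $\delta$ to be the same at different steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
1) We choose the perturbations at $p_M,p_{M+1},\dots,p_{2M-1}$ in this order, and use none at $p_{2M}$. Put $P_{k+1}=e^{c_0P_k}$, for a small constant $c_0$. The perturbation at $p_k$ will be supported in $\{|\xi^{(k)}|>e^{-P_k/20}\}$.

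The induction hypothesis is the following. Outside an event of probability $\sum_{M\le l<k}e^{-cP_l}$, the orbit either stays forever in some $U_l$ with $l<k$, or enters $U_k$ with $|\xi^{(k)}|\le e^{-P_k}$. Until such an entry, it lies in $\{t<k\}$ and does not depend on the perturbations at $p_k,p_{k+1},\dots$. For $k=M$, this follows from the discussion above and the bounds on trial points in Lemma \ref{Transit}.

Assume it for $k$. The joint distribution of the entry point and $\delta_0$, on the event that such an entry occurs, is then already determined. Apply part 2) of Lemma \ref{Passage} to this distribution, to choose the perturbation at $p_k$. Outside a further event of probability $e^{-cP_k}$, the orbit either stays in $U_k$ forever, or leaves it with $|\xi^{(k+1)}|\le\exp(-e^{cP_k})$.

In the second case, Lemma \ref{Transit} brings it into $U_{k+1}$ with $|\xi^{(k+1)}|\le e^{-P_{k+1}}$, if $c_0$ is small. During the stay in $U_k$, all iterates and trial points have $t<k$. During the transit, they have $t<k+1$ and $|\xi^{(k+1)}|\le e^{-P_{k+1}}$. So they avoid the supports of all later perturbations. This completes the induction.

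Put $Q_k=c_0P_k/2$. For large $M$ we have $Q_{k+1}=\frac{c_0}2e^{2Q_k}\ge2^{Q_k}$. Hence $P_{2M}\ge\Tow(M)$, and the exceptional events have total probability at most $e^{-cK}$. By part 1) of Lemma \ref{Passage}, applied at $p_{2M}$, all other orbits remain in $\{t<2M\}$ for at least $P_{2M}$ steps. So $N_1\ge\Tow(cK)$.

2) Let $\Phi=\Id-h\nabla f$. On balls of a small fixed radius around the saddle points, $\operatorname{tr}\nabla^2f\le-\lambda/2$. For a small constant $h$, it follows that $\det d\Phi\ge e^{h\lambda/4}$ on these balls. The map $\Phi$ shrinks distances by a factor of at most $2$, and $f\circ\Phi\le f-\frac h2\|\nabla f\|^2$. So Lemma \ref{Volume} applies. In the ball of the minimum, each step multiplies the distance to the minimum by at most $1-c$.
\end{proof}

\section{Conclusions and future outlook}

On uniformly Morse functions of class $C^{3,\beta}$ in $\R^3$, with $\beta$ as in Theorem \ref{ThmLower}, the worst-case running time of New Q-Newton's method Backtracking S is a tower of exponentials whose height is proportional to $f(x_0)-\inf f$. The upper bound holds in every dimension and for every $\beta$. Descent, almost sure avoidance of saddle points and a quadratic local rate thus do not imply any elementary bound on the running time, even on functions which are easy for GD. The full Newton step is what produces both the quadratic rate and the delay. Algorithm 2 keeps the first and removes the second, at the price of a learning rate which depends on $L$.

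These are worst-case statements in exact arithmetic. The examples rely on exact symmetries, and they do not contradict the good experimental performance reported in \cite{truong21,truong22}.

Two questions are left open. First, we proved the lower bounds for both versions of the method, but the upper bound only for Algorithm 1. The monic polynomial in Lemma \ref{Pull} has no evident analogue for the map $x\mapsto x-\gamma w/\|w\|$. Second, if derivatives of all orders are bounded independently of $K$, our results place the worst case between a double exponential and a tower. We do not know where it lies in this range.

\begin{thebibliography}{99}

\bibitem{alberti} G. Alberti, A Lusin type theorem for gradients, J. Funct. Anal. 100 (1991), 110--118.

\bibitem{bhatia} R. Bhatia, Matrix Analysis, Graduate Texts in Mathematics 169, Springer, 1997.

\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint, Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization, arXiv:1709.07180.

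\bibitem{dauphin} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio, Identifying and attacking the saddle point problem in high-dimensional non-convex optimization, arXiv:1406.2572.

\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh, Gradient descent can take exponential time to escape saddle points, arXiv:1705.10412.

\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, Conference on Learning Theory, 2016.

\bibitem{np} Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006), 177--205.

\bibitem{pmr} S. Paternain, A. Mokhtari and A. Ribeiro, A Newton-based method for nonconvex optimization with fast evasion of saddle points, arXiv:1707.08028.

\bibitem{rantzer} A. Rantzer, A dual to Lyapunov's stability theorem, Systems Control Lett. 42 (2001), 161--168.

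\bibitem{sb} C. Simpson and S. Becker, Regularized Saddle-Free Newton: a globally convergent and efficient non-convex Newton method, arXiv:2612.15946.

\bibitem{truong21} T. T. Truong, New Q-Newton's method meets Backtracking line search: good convergence guarantee, saddle points avoidance, quadratic rate of convergence, and easy implementation, arXiv:2108.10249.

\bibitem{truong22} T. T. Truong, Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations, arXiv:2209.05378.

\bibitem{ttnnnh} T. T. Truong, T. D. To, T. H. Nguyen, T. H. Nguyen, H. P. Nguyen and M. Helmy, A fast and simple modification of Newton's method helping to avoid saddle points, arXiv:2006.01512.

\bibitem{zuo} S. Zuo, Notes on worst-case inefficiency of gradient descent even in $\R^2$, arXiv:2008.07513.

\end{thebibliography}

\end{document}
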